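# Online scheduling on uniform processors with amortized migration: chasing an MILP with a constant number of integral variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed integer programs whose constraints are tightened online and whose solution must be kept feasible with little total movement. For nested closed convex sets with $d$ integral and $D$ fractional variables, and for any norm, we give a deterministic algorithm with competitive ratio $O(9^d(D+1)\log^2(D+2))$. For the maximum norm, no deterministic algorithm has a ratio below $2^d(D+1)-1$. We apply the method to keep a schedule on uniform processors within a factor $1+\epsilon$ of the optimum while jobs arrive and never depart. For deterministic algorithms, an amortized migration factor of $2^{poly(1/\epsilon)}$ is sufficient and $2^{(1/\epsilon)^{\Omega(1)}}$ is necessary. With randomization against an oblivious adversary, $poly(1/\epsilon)$ suffices in expectation. All bounds concern movement and migration; we do not bound the running times.

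**Key words.** online algorithms, scheduling, migration, mixed integer programming, convex body chasing

**AMS subject classifications.** 90B35, 90C11, 68W27

## 1. Introduction

We are given $m$ machines with speeds $s_1,\dots,s_m$. Jobs arrive one at a time and never depart, and a job of size $p$ takes time $p/s_i$ on machine $i$. After each arrival an online algorithm must hold an assignment of all jobs seen so far, and it may reassign earlier jobs. It is *$\rho$-competitive* if its makespan is always at most $\rho$ times the current optimum $OPT$. It has *amortized migration factor* $\beta$ if, at every moment, the total size of all reassignments is at most $\beta$ times the total size of the jobs that have arrived.

**Results.** The offline problem $Q||C_{max}$ has a polynomial time approximation scheme by Hochbaum and Shmoys [14]. Jansen [15] obtained an efficient scheme from a mixed integer linear program (MILP) with a constant number of integral variables; see [16] for the current running time. Online and without migration, no ratio below $e$ is possible [9].

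For identical machines, Sanders, Sivadasan, and Skutella [21] achieved ratio $1+\epsilon$ with a non-amortized migration factor exponential in $1/\epsilon$. Whether this dependence is needed was a prominent question [12], and an exponential lower bound has appeared recently [25]. Skutella and Verschae [22] handled departures with amortized migration. For uniform machines with amortized migration, Westbrook [24] obtained ratio $8+\epsilon$, allowing departures. Maack [19] obtained $8/3+\epsilon$ for arrivals and asked for an approximation scheme. We give one, and we show that its amortized cost depends drastically on randomization.

**Theorem 1.1.** *Consider uniform machines with job arrivals only, and let $\epsilon>0$ be sufficiently small.*

(a) *There is a deterministic $(1+\epsilon)$-competitive algorithm with amortized migration factor $2^{poly(1/\epsilon)}$.*

(b) *Every deterministic $(1+\epsilon)$-competitive algorithm has amortized migration factor at least $2^{(1/\epsilon)^c}$, where $c>0$ is an absolute constant.*

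(c) *There is a randomized algorithm that is always $(1+\epsilon)$-competitive and, on every job sequence fixed in advance, has expected amortized migration factor $poly(1/\epsilon)$.*

Behind the theorem is a general question about relaxations like that of [15]. Each new job shrinks the feasible set of the MILP, and moving the solution costs migration. Can a shrinking MILP be followed cheaply?

Let $\mathbb M=\mathbb Z^d\times\mathbb R^D$, fix a norm on $\mathbb R^{d+D}$, and start at $x_0\in\mathbb M$. Closed convex sets $K_1\supseteq K_2\supseteq\cdots$, each meeting $\mathbb M$, are revealed one by one. After seeing $K_t$ we must choose $x_t\in K_t\cap\mathbb M$. The cost up to time $t$ is $\sum_{s\le t}\|x_s-x_{s-1}\|$, while the offline optimum is the distance from $x_0$ to $K_t\cap\mathbb M$. We call this *nested mixed integer chasing*.

**Theorem 1.2.** *For every norm, nested mixed integer chasing has a deterministic algorithm with competitive ratio*
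$$O\big(9^d\,(D+1)\log^2(D+2)\big).$$
*For the maximum norm, every deterministic algorithm has ratio at least $2^d(D+1)-1$.*

The upper bound depends neither on the number of requests nor on the ranges of the variables. It can be read as an online counterpart of Lenstra's theorem [18]: only the integral variables are exponentially expensive. The lower bound is one less than the Helly number of $\mathbb M$ [2].

The case $d=0$ is the nested version of the convex body chasing problem of Friedman and Linial [11]. Bansal et al. [3] gave the first bound depending only on $D$. Nearly linear and nearly optimal bounds followed in [1, 7]; see also [26]. We do not improve these. Chasing has been used to design algorithms with recourse in [5], where a fractional solution is chased and then rounded. We know of no earlier bound that depends only on the dimension when integrality is imposed exactly.

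**Methods.** A chaser can move to an integral centerpoint in the sense of Basu and Oertel [4] and stay until that point is cut off. The number of moves then grows with the logarithm of the range of the variables. In scheduling, this would put a factor $\log m$ into the migration.

To remove this dependence, we cover the feasible integer points by affine subspaces on which the current set has large lattice width. A subspace that becomes narrow is split as in [18]. We take a centerpoint of one representative per subspace, and *the representatives need not be feasible*. The main lemma shows that the corresponding combinations of feasible points can still be rounded to feasible mixed integer points at small relative distance. Its proof uses a theorem of Pikhurko [20]. A centroid argument and a recursion on small cells, in the spirit of [1], complete the algorithm.

For scheduling we follow [15] in requiring integrality only for the fastest machines and in sending rounding errors to them. The number of fractional variables is unbounded, but few of them matter at any given precision. The lower bound of Theorem 1.1 realizes the $2^d$ vertices of a cube as far-apart schedules, which cheap arrivals exclude one at a time.

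**Organization of the paper.** Section 2 prepares the scheduling input. Section 3, which is independent of section 2, gives the chasing algorithms. Section 4 sets up the MILP and turns its solutions into schedules. Section 5 proves both lower bounds. Logarithms are binary.

## 2. Modifying the input

For the upper bounds we assume that $1/\epsilon\ge10$ is an integer, and we aim at ratio $1+O(\epsilon)$. Put $\delta=\epsilon^2$. We round job sizes and speeds up to powers of $1+\epsilon$. This changes the ratio and the migration factor by a factor $1+O(\epsilon)$.

Let $T$ be the smallest power of $1+\epsilon$ that is at least the current optimum. A *phase* is a maximal sequence of arrivals with the same $T$. When a phase with value $T'$ ends, we record a schedule of makespan at most $T'$ for the jobs that arrived in it. As soon as $T\ge T'/\delta$, these jobs *retire*: they move to their recorded machines and stay there. All other jobs are *active*.

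We cut each phase into *stages*. During a stage the total size of the active jobs stays in $(V/2,V]$, where $V$ is a power of two.

**Lemma 2.1.** *Suppose that in each stage the active jobs can be kept in a schedule of makespan $(1+6\epsilon)T$ with (expected) migration at most $\beta'V$, including the initial rearrangement, where $\beta'\ge1$. Then there is a $(1+O(\epsilon))$-competitive algorithm with (expected) amortized migration factor $O(\beta'\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* Retired jobs add at most $\sum_{T'\le\delta T}T'\le2\epsilon T$ to any completion time, and $T\le(1+\epsilon)OPT$. The values $V$ within one phase sum to at most four times the total size of the jobs active in it so far. Each job retires at most once and is active in $O(\epsilon^{-1}\log(1/\epsilon))$ phases. ∎

Now fix a stage. Machine $i$ has *capacity* $Ts_i$. The $m_c$ machines of capacity $c$ form *class* $c$. Going through the classes by decreasing capacity, we form groups $\mathcal B_1,\dots,\mathcal B_H$. Write $S_g$ for the total capacity of the first $g$ groups, with $S_0=0$.

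The group $\mathcal B_1$ is the first class. The group $\mathcal B_{g+1}$ is the shortest run of subsequent classes with total capacity at least $\epsilon S_g$; if there is no such run, it takes all remaining classes. We stop when $S_g\ge V$ or no class is left. Let $\gamma_g$ be the smallest capacity in $\mathcal B_g$. The construction gives three properties.

1. For $1\le g<H$, the classes of $\mathcal B_{g+1}$ other than its last one have total capacity below $\epsilon S_g$.
2. We have $S_g<V$ for $g<H$, and $S_{g+1}\ge(1+\epsilon)S_g$ for $g+1<H$.
3. The active jobs have total size at most $S_H$.

A class $c$ is *explicit* if $\delta\gamma_g<c\le\gamma_g$ for some $g\le H$. Such a class may lie beyond $\mathcal B_H$. The *type* $h(p)$ of a size $p$ is the largest $g$ with $p\le\delta\gamma_g$, or $0$ if there is none. A job of type $h$ is small for every machine in the first $h$ groups.

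## 3. Chasing a mixed integer set

Let $\pi:\mathbb R^{d+D}\to\mathbb R^d$ be the projection onto the integral coordinates. The *width* of a compact set $Y\subseteq\mathbb R^d$ in direction $w$ is $\max_Y w\cdot z-\min_Y w\cdot z$. We use four known results.

- **Doignon [10].** If every subfamily of at most $2^d$ members of a finite family of convex sets in $\mathbb R^d$ has a common integer point, then the whole family has one.
- **Flatness [17].** There is $\varphi=O(d^2)$ such that, for $1\le j\le d$, every nonempty compact convex subset of $\mathbb R^j$ without integer points has width at most $\varphi$ in some direction $w\in\mathbb Z^j\setminus\{0\}$.
- **Pikhurko [20].** Let $P\subseteq\mathbb R^j$ be a polytope with integral vertices whose interior meets $q\mathbb Z^j$, where $1\le j\le d$ and $q$ is a positive integer. Then its interior contains a point $u\in q\mathbb Z^j$ with $u-(z-u)/\alpha\in P$ for all $z\in P$, where $\alpha=8d(8q+7)^{2^{2d+1}}$.
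- **Grünbaum [13].** A convex subset of a convex body that misses the centroid has at most a $1-1/e$ fraction of the volume.

### 3.1. Wide flats

Fix an integer $q\ge2$, and put $F=\lceil qd(\alpha+1)\varphi\rceil$. Then $\log(F+1)=O(4^d\log q)$.

A *flat* is a rational affine subspace $A\subseteq\mathbb R^d$ that contains an integer point. For each flat we fix an arbitrary *representative* $z_A\in A\cap\mathbb Z^d$. For a compact convex set $K$, let $K(A)=K\cap\pi^{-1}(A)$.

The flat $A$ is *wide for $K$* if $K(A)\ne\emptyset$ and $\pi(K(A))$ has width greater than $F$ in every direction $w\in\mathbb Z^d$ that is not constant on $A$. For a flat consisting of one point, only the first condition applies.

The next lemma does not assume $z_A\in\pi(K)$.

**Lemma 3.1.** *Let $\mathcal G$ be a finite family of flats that are wide for $K$. Let $\lambda_A>0$ satisfy $\sum_{A\in\mathcal G}\lambda_A=1$ and $\sum_{A\in\mathcal G}\lambda_Az_A\in\mathbb Z^d$. Let $x=\sum_{A\in\mathcal G}\lambda_Ax_A$ with $x_A\in K(A)$. Then there is $x'\in K$ such that*
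$$(1-1/q)\,x+x'/q\in\mathbb M.$$

*Proof.* After an integral translation, we may assume $\sum\lambda_Az_A=0$. Let $L$ be the sum of the direction spaces of the flats in $\mathcal G$. It is a rational subspace, and
$$\pi(x)=\sum\lambda_A(\pi(x_A)-z_A)\in L.$$
If $L=\{0\}$, take $x'=x$. Otherwise, choose a subfamily $\mathcal G'$ of at most $d$ flats whose direction spaces span $L$.

The polytope $P=\mathrm{conv}\{z_A:A\in\mathcal G\}$ has $0$ in its relative interior. Apply Pikhurko's theorem in the linear span of $P$, with the lattice of integer points in that span. This gives $u\in q\mathbb Z^d$ such that, for every $A\in\mathcal G$,
$$u=\frac{z_A+\alpha p_A}{\alpha+1}\quad\text{for some }p_A\in P.$$
If $P=\{0\}$, this holds with $u=0$. Averaging over $A\in\mathcal G'$, we obtain a convex combination $u=\sum_{A\in\mathcal G}\mu_Az_A$ with $\mu_A\ge1/(d(\alpha+1))$ for all $A\in\mathcal G'$.

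Consider the compact convex set
$$Y=(1-1/q)\,\pi(x)+\frac1q\sum_{A\in\mathcal G}\mu_A\,\pi(K(A)).$$
It lies in $u/q+L$, and $u/q$ is integral. If $w\in\mathbb Z^d$ does not vanish on $L$, then it is nonconstant on some $A\in\mathcal G'$. Widths add under Minkowski sums, so the width of $Y$ in direction $w$ exceeds $\mu_AF/q\ge\varphi$.

Every integer-valued linear functional on the lattice $\mathbb Z^d\cap L$ is the restriction of some $w\in\mathbb Z^d$. The flatness theorem, applied in $u/q+L$, therefore gives an integer point in $Y$. This point is the projection of $(1-1/q)x+x'/q$ for some $x'\in\sum\mu_AK(A)\subseteq K$. ∎

### 3.2. How to locate a solution?

We first solve an easier problem. We only maintain a small region that contains a solution, and we count how often the region changes.

**Lemma 3.2.** *Let $K_1\supseteq K_2\supseteq\cdots$ be compact convex sets meeting $\mathbb M$, with $\mathrm{diam}\,K_1\le r$. Let $\Pi$ be a linear map of $\mathbb R^{d+D}$ into itself, of rank $k$, with $\|v-\Pi v\|\le r/q$ for all $v\in K_1-K_1$.*

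*There is an online strategy that maintains a compact convex cell $Z\subseteq K_1$ of diameter at most $7r/q$ with $Z\cap K_t\cap\mathbb M\ne\emptyset$. Deterministically, it uses*
$$O\big(8^d(d+1)(k+1)\log^2q\big)$$
*cells in total. A randomized strategy uses $O((k+1)\log q)$ cells in expectation on every fixed sequence.*

*Proof.* Let $U$ be the unit ball in the image of $\Pi$. Our cells have the form
$$Z(y)=\{x\in K_1:\|\Pi x-y\|\le3r/q\}.$$
They have diameter at most $7r/q$. Note also that $\Pi K_1$ has diameter at most $2r$.

*The family of flats.* We maintain a finite family $\mathcal F$ of flats covering $\pi(K_t)\cap\mathbb Z^d$. Initially $\mathcal F=\{\mathbb R^d\}$.

A flat $A$ that is not wide can be *split* as follows. If $K_t(A)$ is empty, delete $A$. Otherwise, take $w\in\mathbb Z^d$, nonconstant on $A$, in which $\pi(K_t(A))$ has width at most $F$. Replace $A$ by its intersections with the at most $F+1$ hyperplanes $w\cdot z=j$, $j\in\mathbb Z$, that meet $\pi(K_t(A))$. Keep only those intersections that contain an integer point. The covering property is preserved.

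Give a flat of dimension $j$ the weight $(2F+2)^j$, and let $\Psi$ be the total weight of $\mathcal F$. Splitting $A$ decreases $\Psi$ by at least half the weight of $A$. Initially $\Psi=(2F+2)^d$, and always $\Psi\ge1$.

*Rounds.* At the start of a round, we split until all flats are wide. The family $\mathcal F$ then stays fixed during the round.

Call a subfamily *heavy* if its weight exceeds $(1-2^{-d})\Psi$. Any $2^d$ heavy subfamilies share a flat $A$, so the convex hulls of their representatives share the integer point $z_A$. By Doignon's theorem, there is $z^*\in\mathbb Z^d$ such that
$$z^*\in\mathrm{conv}\{z_A:A\in\mathcal F'\}\quad\text{for every heavy }\mathcal F'\subseteq\mathcal F.\tag{3.1}$$

Let $\mathcal F_t$ consist of the members of $\mathcal F$ that are still wide for $K_t$. This subfamily only shrinks. The round ends when it is no longer heavy. The splits at the start of the next round then multiply $\Psi$ by at most $1-2^{-d-1}$. Hence the number of rounds is at most
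$$1+2^{d+1}d\ln(2F+2)=O(8^d(d+1)\log q).$$

*Cells within a round.* Define
$$C_t=\Big\{\sum_{A\in\mathcal F_t}\lambda_Ax_A\;:\;x_A\in K_t(A),\ \lambda\ge0,\ \sum\lambda_A=1,\ \sum\lambda_Az_A=z^*\Big\}.$$
These sets are compact and convex, satisfy $C_t\subseteq K_t$, and decrease with $t$. They are nonempty by (3.1).

Let $y$ be the centroid of $B_t=\Pi C_t+(r/q)U$. We keep $y$ as long as it belongs to $B_t$, and otherwise replace it by the current centroid. By Grünbaum's theorem, the volume of $B_t$ falls by a factor $1-1/e$ between replacements. That volume is always between $1$ and $(2q+1)^k$ times the volume of $(r/q)U$. Thus a round uses $O((k+1)\log q)$ points $y$.

It remains to check that $Z(y)$ contains a solution. Since $y\in B_t$, there is $x\in C_t$ with $\|\Pi x-y\|\le r/q$. Apply Lemma 3.1 to the flats with positive coefficients in a representation of $x$. We obtain $\hat x=x+(x'-x)/q\in K_t\cap\mathbb M$ with $x'\in K_t$. As $\|\Pi(\hat x-x)\|\le2r/q$, we have $\hat x\in Z(y)$.

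*The randomized strategy.* Take a maximal subset of $\Pi K_1$ whose pairwise distances exceed $2r/q$. By volume, it has at most $(2q+1)^k$ points, and their cells cover $K_1$. Order these cells at random, and always use the first one that still meets $K_t\cap\mathbb M$.

We use the usual harmonic argument (cf. [6]). List the cells in reverse order of the time at which they cease to meet $K_t\cap\mathbb M$. The $j$th cell in this list is used only if it is first among the first $j$ in the random order. This has probability $1/j$. The expected number of cells is therefore at most $1+k\ln(2q+1)$. ∎

### 3.3. The recursion

Suppose that $K_1$ is compact and has diameter at most $R$. Choose integers $q_0,q_1,\ldots$, and put $r_0=R$ and $r_{i+1}=7r_i/q_i$. Choose maps $\Pi_i$ with $\|v-\Pi_iv\|\le r_i/q_i$ on $K_1-K_1$. Let $N_i\ge1$ be the bound of Lemma 3.2 for $q_i$ and $\Pi_i$.

**Lemma 3.3.** *If $14N_i\le q_i$ for all $i$, then points $x_t\in K_t\cap\mathbb M$ can be chosen online so that their (expected) total movement after $x_1$ is at most $R\sum_{i\ge0}2^{-i}N_i$.*

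*Proof.* At time $t$ we hold a chain of cells
$$K_1=Z^0\supseteq Z^1\supseteq\dots\supseteq Z^t.$$
The cell $Z^{i+1}$ is maintained by Lemma 3.2, run on the sets $K_s\cap Z^i$ from the time at which $Z^i$ was created. Whenever a cell is replaced, all deeper cells are created anew. Each cell in the chain meets $K_t\cap\mathbb M$, and we choose $x_t\in Z^t\cap K_t\cap\mathbb M$.

Let $Z^0,\dots,Z^i$ be the part of the chain that survives from time $t-1$ to time $t$. Then $\|x_t-x_{t-1}\|\le r_i$, and a cell of depth $i+1$ is created at time $t$. Charge the move to that cell.

At most $N_0\cdots N_i$ cells of depth $i+1$ are ever created. In the randomized case this holds in expectation, since each inv  ocation uses fresh random bits. Finally,
$$r_iN_0\cdots N_i=RN_i\prod_{j<i}\frac{7N_j}{q_j}\le2^{-i}RN_i.\qquad∎$$

*Proof of the upper bound in Theorem 1.2.* Let $\Gamma=8^d(d+1)(d+D+1)$. Take every $\Pi_i$ to be the identity, and let $q_i=\lceil C\Gamma^2\rceil$ for a large absolute constant $C$. Lemma 3.3 applies and gives movement
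$$O(\Gamma\log^2(2\Gamma))\,R=O(9^d(D+1)\log^2(D+2))\,R.$$

For general requests, stay at $x_0$ while it is feasible. Afterwards, let $\rho$ be the smallest power of two that is at least the offline optimum. Run the bounded algorithm on the intersections of the requests with the ball of radius $\rho$ around $x_0$, and restart whenever $\rho$ changes. A restart costs at most $2\rho$. The radii used sum to at most four times the offline optimum. ∎

For scheduling we need a version in which $D$ does not appear.

**Theorem 3.4.** *Let $K_1$ be compact with diameter at most $R$, and let $\nu\ge1$. Suppose that for every $\eta\in(0,1]$ there is a linear map $\Pi$ of rank at most $\nu\log^2(2/\eta)$ with $\|v-\Pi v\|\le\eta R$ on $K_1-K_1$.*

*Then the movement after $x_1$ can be bounded by $O(\Gamma\log^4(2\Gamma))R$. Here $\Gamma=8^d(d+1)\nu$ for a deterministic algorithm, and $\Gamma=\nu$ for a randomized algorithm in expectation on every fixed sequence.*

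*Proof.* Take $q_i=\lceil C\Gamma^2\rceil(i+1)^3$. At depth $i$ we need precision $\eta_i=r_i/(q_iR)\ge q_i^{-(i+1)}$. Hence
$$N_i=O(\Gamma(i+1)^2\log^4q_i).$$
Since $\log^4q_i=O(q_i^{1/3})$, we have $14N_i\le q_i$ for all $i$ when $C$ is large enough. The sum in Lemma 3.3 is $O(\Gamma\log^4(2\Gamma))$. ∎

## 4. The online scheme for uniform processors

We return to a fixed stage, with the notation of section 2. Let $n_p$ be the current number of active jobs of size $p$.

### 4.1. The MILP relaxation

Configuration variables would make $d$ exponential in $1/\epsilon$. We therefore describe configurations by paths, as in the arc-flow model of bin packing [23].

For each explicit class $c$, build an acyclic graph with nodes $0,\dots,J$ and a sink, where $J=1/(\epsilon\delta)+1/\delta$. For each rounded size $p\in(\delta c,c]$, add an arc labeled $p$ from $v$ to $v+\lceil p/(\epsilon\delta c)\rceil$ whenever both are nodes. Also add an unlabeled arc from each $v\ge1$ to the sink. A *path* always runs from $0$ to the sink, and we call its labels *slots*.

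A nonempty multiset of these sizes with sum at most $c$ has fewer than $1/\delta$ elements, so it is represented by a path. Conversely, every path has at most $2/\delta$ arcs, and its slots have total size in $(\delta c,(1+\epsilon)c]$. Let $a=poly(1/\epsilon)$ bound the number of arcs in each graph.

The variables are a nonnegative flow $x^c$ of value at most $m_c$ for each explicit class, and numbers $y_{g,h}\ge0$ for $1\le g\le h\le H$. The variable $y_{g,h}$ reserves space in $\mathcal B_g$ for jobs of type $h$ that have no slot. We call jobs without a slot *loose*.

Let $\mathrm{sl}_p(x)$ be the total flow on arcs labeled $p$. Let $\mathrm{vol}_c(x)$ be the sum of label times flow over the arcs of class $c$. The constraints are
$$\sum_c\mathrm{vol}_c(x)+\sum_{g,h}y_{g,h}\le V,\tag{4.1}$$
$$\sum_{c\in\mathcal B_g}\mathrm{vol}_c(x)+\sum_{h\ge g}y_{g,h}\le(1+\epsilon)(S_g-S_{g-1})\qquad(1\le g\le H),\tag{4.2}$$
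$$\sum_{p:\,h(p)=h}p\,\max\{0,n_p-\mathrm{sl}_p(x)\}\le\sum_{g=1}^hy_{g,h}\qquad(0\le h\le H).\tag{4.3}$$

They define a polytope $K_t$. An arrival only tightens (4.3), so the polytopes of a stage are nested. We require $x^c$ to be integral when $c>\theta\gamma_1$, where $\theta=\delta/(3a)$. Thus $d=poly(1/\epsilon)$.

**Lemma 4.1.** *The MILP is feasible throughout the stage.*

*Proof.* Take a schedule of the active jobs with makespan at most $T$. On each machine of an explicit class $c$, represent the jobs larger than $\delta c$, if any, by a path. This defines integral flows. The other jobs are loose.

We claim that, for $0\le g\le H$, the slots in the first $g$ groups and the loose jobs of types at most $g$ have combined size at most $(1+\epsilon)S_g$. For $g=H$, this follows from property 3.

Let $g<H$. A loose job of type at most $g$ has size $p>\delta\gamma_{g+1}$. Suppose that it were on a machine of capacity $c\le\gamma_{g+1}$. Then $c\ge p$ would make the class explicit, and $p>\delta c$ would give the job a slot. Hence its machine has capacity greater than $\gamma_{g+1}$. For $g=0$ there is no such machine. For $g\ge1$ the claim follows from property 1.

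Now distribute the loose volume in order of increasing type $h$ over the capacity that (4.2) leaves in the first $h$ groups. By the claim, this succeeds and gives $y$. Constraint (4.1) holds because the active jobs have total size at most $V$. ∎

### 4.2. How to follow the MILP?

We use the norm $\|(x,y)\|=\sum_cc\|x^c\|_1+\|y\|_1$.

**Lemma 4.2.** *The first polytope of the stage satisfies the hypothesis of Theorem 3.4 with $R=4V/\delta^2$ and $\nu=poly(1/\epsilon)$.*

*Proof.* Decomposing a flow into paths gives
$$c\|x^c\|_1\le(2/\delta^2)\,\mathrm{vol}_c(x).\tag{4.4}$$
With (4.1), this bounds the diameter by $R$.

Given $\eta$, let $g_0\ge0$ be the largest index with $S_{g_0}\le\eta V/2$. Let $\Pi$ set to zero the flows of all classes in the first $g_0$ groups and all $y_{g,h}$ with $g\le g_0$. By (4.2) and (4.4), this removes norm at most $(2/\delta^2)\eta V$ from a feasible point. Thus it removes at most $\eta R$ from a difference of feasible points.

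By property 2, $H-g_0=O(\epsilon^{-1}\log(2/\eta))$. At most $(H-g_0)^2$ variables $y_{g,h}$ remain.

Every remaining explicit class lies in $(\delta\gamma_g,\gamma_g]$ for some $g\ge g_0$. Indeed, if it lies in such an interval with $g<g_0$, then it also lies in the one for $g_0$. Each interval contains $O(\epsilon^{-1}\log(1/\epsilon))$ classes, with at most $a$ variables each. The rank bound follows. ∎

Let $\Lambda$ be the total movement of the MILP solution during the stage. By Theorem 3.4, we can achieve
$$\Lambda\le2^{poly(1/\epsilon)}V\ \text{ deterministically},\qquad\mathbb E\Lambda\le poly(1/\epsilon)V\ \text{ with randomization}.\tag{4.5}$$
For the second bound, note that the stages and their polytopes depend only on the input.

### 4.3. Rounding the flows

For each explicit class we keep a multiset of paths, each on its own machine. Let $\bar x$ be their flow; initially $\bar x=0$. Whenever $x$ is set or changed, we apply two rules in order.

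1. While an arc $e$ has $\bar x_e>x_e$, remove a path through $e$.
2. While some path has $x_e-\bar x_e\ge2$ on all its arcs, add it on a machine without a path. For integral classes, use the threshold $1$ instead.

The second rule preserves $\bar x\le x$, so a free machine is always available.

**Lemma 4.3.** *Charge $c$ for each addition or removal in class $c$. The total charge in the stage is at most $2\Lambda+V/\delta$. After each update, $\bar x^c=x^c$ for the integral classes, and*
$$\sum_c\mathrm{vol}_c(x-\bar x)\le\epsilon\gamma_1.$$

*Proof.* Give an arc of a fractional class the potential $\max\{0,\bar x_e-\max\{0,x_e-1\}\}$. For an integral class, use $\max\{0,\bar x_e-x_e\}$.

All potentials start at zero, and neither rule increases them. A removal caused by $e$ lowers the potential of $e$ by one. A change of $x_e$ raises it by at most the absolute change. The removals therefore cost at most $\Lambda$. By (4.1), the paths present at the end have total charge at most $V/\delta$. This proves the first bound.

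After an update, $x^c-\bar x^c$ is a nonnegative flow. In an integral class it contains no path, so it is zero. In a fractional class every path meets an arc with residual flow below $2$, so the value of the residual flow is at most $2a$. Summing over the fractional classes gives volume at most
$$2a(1+\epsilon)\cdot\theta\gamma_1\frac{1+\epsilon}{\epsilon}\le\epsilon\gamma_1.\qquad∎$$

The lost slots have size at most $\theta\gamma_1\le\delta\gamma_1$, so their types are positive. We reserve space for them in the first group. Define *quotas* by $Y_{g,h}=y_{g,h}$ for $g\ge2$ and
$$Y_{1,h}=y_{1,h}+\sum_{p:\,h(p)=h}p\,(\mathrm{sl}_p(x)-\mathrm{sl}_p(\bar x)).$$
Then (4.3) holds with $(\bar x,Y)$ in place of $(x,y)$. By Lemma 4.3, the total variation of the quotas is $O(\Lambda+V/\delta)$.

### 4.4. Placing the jobs

The *reserved load* of a machine is the total size of its loose jobs and of all its slots, whether occupied or not. At the start of a stage, all active jobs enter a pool. At each arrival the algorithm does the following.

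**(1)** Put the new job into the pool. Update the MILP solution, the paths, and the quotas.

**(2)** From every machine whose path has changed, move all active jobs into the pool.

**(3)** Fill as many empty slots as possible with jobs of the matching size. Use the pool first, and then loose jobs on machines.

**(4)** While the loose jobs of type $h$ in $\mathcal B_g$ have total size above $Y_{g,h}+2\delta\gamma_h$, move one of them into the pool.

**(5)** For each job left in the pool, say of type $h$:

- **(5.1)** choose $g\le h$ such that the loose jobs of type $h$ in $\mathcal B_g$ have total size below $Y_{g,h}$;
- **(5.2)** put the job on a machine of $\mathcal B_g$ whose reserved load is at most $1+5\epsilon$ times its capacity.

**Lemma 4.4.** *The algorithm maintains makespan at most $(1+6\epsilon)T$ for the active jobs. Its migration in the stage is $O(\Lambda+V/\delta)$.*

*Proof.* After step (3), exactly $\max\{0,n_p-\mathrm{sl}_p(\bar x)\}$ jobs of size $p$ have no slot. By (4.3) for $(\bar x,Y)$, none has type $0$, and step (5.1) is always possible. Step (5) preserves the bound established in step (4), since jobs of type $h$ have size at most $\delta\gamma_h$.

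We have $\sum_{h\ge g}2\delta\gamma_h\le3\epsilon\gamma_g$. With (4.2) and Lemma 4.3, this bounds the reserved load of $\mathcal B_g$ by $1+5\epsilon$ times its capacity. Hence step (5.2) is possible. The job placed there adds at most an $\epsilon$ fraction of the machine's capacity. A machine with a new path starts with reserved load at most $(1+\epsilon)c$. This proves the makespan bound.

Step (2) lifts volume at most $2c$ for each path change in class $c$. Step (3) takes a loose job from a machine only to fill a new slot, since previously no slot of its size was empty. Lemma 4.3 bounds the cost of both steps.

For step (4), consider the amount, if positive, by which the loose volume of type $h$ in $\mathcal B_g$ exceeds $Y_{g,h}+\delta\gamma_h$. It starts at zero and increases only when the quota decreases. Each removal in step (4) lowers it by the size of the removed job. Thus step (4) costs at most the total variation of the quotas. The initial rearrangement costs at most $V$. ∎

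Lemma 4.4, the bounds (4.5), and Lemma 2.1 prove Theorem 1.1(a) and (c), after rescaling $\epsilon$.

## 5. Lower bounds for deterministic algorithms

### 5.1. Mixed integer chasing

For each $z\in\{0,1\}^d$, keep a box $P_z$, initially $[-1,1]^D$. The request is the convex hull of the remaining sets $\{z\}\times P_z$. Since each $z$ is a vertex of the cube, the mixed integer points of the request are exactly the union of these sets.

Suppose that the algorithm is at $(z,y)$. If $P_z$ has a free coordinate, fix it to a value in $\{-1,1\}$ at distance at least $1$ from that coordinate of $y$. Otherwise, delete $P_z$, unless it is the last box, in which case stop.

There are $2^d(D+1)-1$ such steps, and each forces a move of length at least $1$ in the maximum norm. Starting from the origin, the offline cost is at most $1$. This completes the proof of Theorem 1.2. ∎

### 5.2. The scheduling instance

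The fastest machines will make $d$ binary choices. Each choice is transmitted through $2^d$ levels of smaller and more numerous machines, so that it determines a large part of the schedule at the last level. Each level can forbid one choice vector. As is common in reductions to scheduling (see, e.g., [8]), digits of the job sizes identify the roles of the jobs.

Let $d$ be sufficiently large, and put
$$W=2d(4d+3),\qquad Q=W^8,\qquad G=4^d,$$
$$\tau=Q^{-2},\qquad\kappa=Q^{-3},\qquad\lambda=Q^{-6},\qquad\epsilon=Q^{-10}.$$
The levels are $b=0,\dots,\ell-1$, where $\ell=2^d$. Fix a bijection $b\mapsto v(b)\in\{0,1\}^d$, and let $M_b=G^b$.

*Wires.* There are $2d$ *strands* $(i,\sigma)$, where $1\le i\le d$ and $\sigma\in\{0,1\}$. Each strand runs through all levels. In each level it consists of *wires* $w_0,\dots,w_{4d+2}$. The strand is *tested* in level $b$ if $\sigma=v(b)_i$.

Number the $W$ wires of level $b$ by $u=1,\dots,W$. Wire $u$ has *base size*
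$$\kappa^b\Big(1+\frac{u+4W^2u^2+16W^4u^3}{Q}\Big).$$
Base sizes lie in $[\kappa^b,1.1\kappa^b]$ and are multiples of $\kappa^b/Q$. The total base size of at most three wires reveals their number and the first three power sums of their indices. Consequently:

**(U)** A multiset of at most three wires of one level is the only multiset of wires of that level with its total base size.

Each wire also has an *excess*, given here in units of $\kappa^b$.

| Wire | Excess |
|---|---|
| $w_0$ | $2\lambda$ |
| $w_1$ | $\tau$ if the strand is tested, otherwise $\lambda$ |
| $w_j$, even $j\ge2$ | $\lambda$ |
| $w_j$, odd $j\ge3$ | $2\lambda$ |

A wire $w$ has $n(w)$ *light* jobs of its base size, and $n(w)$ *heavy* jobs of its base size plus its excess. In level $b$ we set $n(w_0)=M_b$. The number doubles from $w_j$ to $w_{j+1}$ for odd $j\ge3$ and otherwise stays the same. Thus $n(w_{4d+2})=M_{b+1}$.

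*Machines.* Between consecutive wires $w,w'$ of a strand, also across levels, there is a *gate* of $n(w)$ machines. Each machine has one *input slot* for $w$ and $n(w')/n(w)\in\{1,2\}$ *output slots* for $w'$. Its *allowance* is the larger of the input excess and the total output excess.

For each $i$ there are two further gates. The *source* is one machine with a slot for the first wire of each of the strands $(i,0)$ and $(i,1)$. The *sink* has $M_\ell$ machines, each with a slot for the last wire of each of these two strands. In both cases the allowance is the excess of one slot.

The speed of a machine is the total base size of its slots plus its allowance. Slots only define speeds and guide the analysis; they do not restrict the algorithm. Every wire has $n(w)$ slots in its upstream gate and $n(w)$ in its downstream gate.

The *level* of a machine is the smallest level of its slots. The machines between $w_0,w_1$ and between $w_1,w_2$ in a tested strand are *test machines*.

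In a schedule of makespan $1+\epsilon$, a machine of level $b$ holds total size below $4\kappa^b$. It exceeds its speed by at most $4\epsilon\kappa^b$. This gives:

**(E)** A machine with all its slots filled cannot hold both a heavy input and a heavy output. A source or sink machine with both slots filled cannot hold two heavy jobs.

Indeed, the two excesses would exceed the allowance by at least $2\lambda\kappa^{b+1}>4\epsilon\kappa^b$.

*Arrivals.* All wire jobs arrive first. Later the adversary may *activate* level $b$ by releasing $M_b$ *test jobs* of size $(\tau-\lambda)\kappa^b$.

**Lemma 5.1.** *As long as some level has not been activated, $OPT\le1$.*

*Proof.* Let $z=v(b')$ for such a level $b'$. On the strands $(i,z_i)$, put heavy jobs in downstream slots and light jobs in upstream slots. On the other strands, do the reverse. All allowances are respected.

If level $b$ is activated, choose $i$ with $v(b)_i\ne z_i$. In the tested strand $(i,v(b)_i)$, each of the $M_b$ machines between $w_1$ and $w_2$ has a light input and a heavy output. It has exactly enough space for one test job. ∎

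### 5.3. The structure of near-optimal schedules

Fix a schedule of makespan at most $1+\epsilon$ that contains all wire jobs and possibly some test jobs. We define exceptional and regular machines by induction on $b$.

The set $X_b$ consists of all machines of level at most $b-2$, together with those of level $b-1$ that are test machines or are not $(b-1)$-regular. In particular, $X_0=\emptyset$.

A machine outside $X_b$ with a slot of level $b$ is *$b$-regular* if its wire jobs of level $b$ match its slots of level $b$ exactly, each job being light or heavy. Otherwise it is *$b$-irregular*. A job of level $b$, including a test job, is *stray* if it is not on a $b$-regular machine.

**Lemma 5.2.** *At most $\xi M_b$ jobs of level $b$ are stray, where $\xi=Q^{11}/G$. In level $0$ there are no stray jobs and no irregular machines. A test job of level $b$ that is not stray lies on a test machine of level $b$.*

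*Proof.* Consider a machine outside $X_b$. The space it offers to jobs of level $b$ exceeds the base size of its slots of level $b$ by at most the following amount, in units of $\kappa^b$:

- $\tau+4\epsilon$ for a test machine of level $b$;
- $1.1\kappa+3\lambda$ for any other machine of level $b$;
- $3\lambda/\kappa$ for a machine of level $b-1$, since its slots of that level are filled;
- $4\kappa$ for a machine of level greater than $b$.

All four amounts are below $1/Q$. The last three are below $\tau/2$, which is less than the size of any job of level $b$. This proves the statement about test jobs. It also shows that a machine outside $X_b$ without a slot of level $b$ holds no job of that level.

Base sizes are multiples of $\kappa^b/Q$. Outside $X_b$, the base size of a machine's wire jobs of level $b$ is therefore at most that of its slots of level $b$. By (U), a $b$-irregular machine falls short by at least $\kappa^b/Q$.

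Let $I_b$ be the number of $b$-irregular machines, and let $E_b\kappa^b$ be the total size of the jobs of level $b$ on $X_b$. The wire jobs and the slots of level $b$ have equal total base size. Hence
$$I_b\le QE_b.\tag{5.1}$$
In particular, $E_0=I_0=0$.

Now let $b\ge1$. Level $b-j$ has at most $2WM_{b-j+1}$ machines, and level $b-1$ has $2dM_{b-1}$ test machines. As $G\ge2Q^3$,
$$E_b\le\sum_{j=2}^b8WM_{b-j+1}Q^{3j}+4Q^3(2dM_{b-1}+I_{b-1})\le Q^7M_{b-1}+4Q^3I_{b-1}.$$
Since also $G\ge8Q^4$, induction with (5.1) gives $E_b\le2Q^7M_{b-1}$ and $I_b\le2Q^8M_{b-1}$. The number of stray jobs is at most
$$\frac{E_b+4I_b}{\tau/2}\le Q^{11}M_{b-1}=\xi M_b.\qquad∎$$

For a wire $w$ of level $b$, let $f(w)$ be the fraction of its heavy jobs that lie on $b$-regular machines of its downstream gate.

**Lemma 5.3.** *There is $z\in\{0,1\}^d$ such that $f(w)\ge1-1/(8d)$ for every wire of every strand $(i,z_i)$. If all test jobs of level $b$ are present, then $z\ne v(b)$.*

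*Proof.* The source for $i$ is regular, and level $0$ has no stray jobs. By (E), the first wire of one of the two strands has $f=1$. Let $(i,z_i)$ be such a strand.

Suppose that $w'$ follows $w$. A fraction $f(w)$ of the machines between them are regular for the level of $w$ and have a heavy input. By (E), none of these can also hold a heavy job of $w'$ that is not stray. Thus at most $(1-f(w))n(w')$ heavy jobs of $w'$ lie upstream without being stray. By Lemma 5.2, at most $\xi n(w')$ are stray. It follows that
$$f(w')\ge f(w)-\xi.$$
A strand has $2^d(4d+3)$ wires, and $2^d(4d+3)\xi\le1/(8d)$ for large $d$. This proves the first statement.

Suppose that $z=v(b)$, and consider the $2M_b$ test machines of one tested strand. A regular test machine holds at most one test job. It holds none if it has a heavy job of $w_1$. It also holds none if it has a heavy job of $w_0$, because $\tau-2\lambda+4\epsilon<\tau-\lambda$.

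There are at least $(1-\xi)M_b$ regular machines of the first kind and $f(w_0)M_b$ of the second. By (E), these sets are disjoint. The regular test machines of the strand therefore hold at most $(1/(8d)+\xi)M_b\le M_b/(4d)$ test jobs.

Summing over the $d$ tested strands and adding the stray jobs, we find room for at most $(1/4+\xi)M_b<M_b$ test jobs. Hence they cannot all be present. ∎

*Proof of Theorem 1.1(b).* Run a deterministic $(1+\epsilon)$-competitive algorithm on the wire jobs. Repeat the following $2^d-1$ times: take a vector $z$ from Lemma 5.3 for its current schedule, and activate the level with $v(b)=z$. By Lemma 5.3, that level has not been activated before. By Lemma 5.1, every schedule of the algorithm has makespan at most $1+\epsilon$.

After an activation, the new vector $z'$ differs from $z$ in some coordinate $i$. Before it, at least $7/8$ of the machines in sink $i$ were regular and held a heavy job of strand $(i,z_i)$. By (E), they held no heavy job of the other strand. Afterwards, at least $7/8$ hold a heavy job of that other strand. Each activation thus forces migration of at least $\frac34M_\ell\kappa^{\ell-1}$.

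The jobs of level $b$ have total size at most $3WM_{b+1}\kappa^b$. Since $G\kappa\ge2$, all jobs together have size at most $6WM_\ell\kappa^{\ell-1}$. Therefore
$$\beta\ge\frac{2^d-1}{8W}.$$
For any sufficiently small accuracy $\epsilon'$, choose the largest $d$ with $Q^{-10}\ge\epsilon'$. Then $d=\Theta((1/\epsilon')^{1/160})$, which proves the bound. ∎
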